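# LOCAL-TO-GLOBAL CLUSTERING BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines when the singular subspace of a dataset encodes a clustering, without assuming that true clusters exist. Let $P$ be the projection onto the leading right singular vectors of the data. Suppose that on every test subspace of dimension $\mathrm{poly}(r)$, it agrees to within $\eta$ with some clustering into independent subspaces of dimension at most $r$. We prove that a single clustering then agrees with $P$ to within $\mathrm{poly}(r)\,\eta$ in operator norm. Neither polynomial depends on the number of samples or on the number, sizes, or connectivity of the clusters. The proof is constructive, and the principle extends to orthogonal nonnegative matrix factorization and K-means. As a consequence, clusterability is equivalent, uniformly in the dimension, to the approximate validity of one polynomial identity.

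## 1 INTRODUCTION

When samples lie in independent subspaces, the projection onto the row space of the data is block diagonal (Costeira & Kanade, 1998). The paper *Universal Clustering Bounds* (Anonymous) uses this fact to treat subspace clustering (SC), orthogonal nonnegative matrix factorization (ONMF), and K-means together. It shows that thresholding the empirical projection recovers a planted clustering under small noise. The permitted noise shrinks with the number of clusters and with the smallest nonzero entry of the unknown true projection.

We ask the converse question: which projections are close to a clustering at all? Our main result is that the distance to the nearest clustering is determined, up to a factor depending only on $r$, by tests whose dimension depends only on $r$. A test may see a vanishing fraction of the row space, and different tests may be passed by unrelated clusterings. Nevertheless, if each test can be passed, one clustering passes all of them. This gives an intrinsic algebraic criterion for clusterability, a rounding theorem for mixtures of clusterings, and a recovery guarantee with no factor depending on the number of clusters.

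## 2 EVERY MODEL AS A PROJECTION

### SUBSPACE CLUSTERING

Let $P$ be an orthogonal projection on $\mathbb R^n$, for example the projection onto the leading right singular vectors of a data matrix $X\in\mathbb R^{m\times n}$. A *clustering* is an orthogonal projection $\Pi$ that is block diagonal for some partition of the samples, with every block of rank at most $r$. Zero blocks are allowed, and the number of blocks is unrestricted. Let $\mathcal B_r$ be the set of clusterings.

The columns of a matrix lie in independent subspaces of dimension at most $r$ exactly when its row-space projection belongs to $\mathcal B_r$. The quantity of interest is therefore the operator-norm distance
$$\Delta(P)=\min_{\Pi\in\mathcal B_r}\|P-\Pi\|.$$

### ONMF AND K-MEANS

- **ONMF** corresponds to the members of $\mathcal B_1$ with nonnegative entries.
- **K-means** corresponds to the members of $\mathcal B_1$ whose blocks are constant matrices. Zero blocks represent unassigned samples.

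## 3 ONE TEST FOR ALL OF THEM

A *test* is a matrix $W$ with at most $t$ orthonormal columns in $\mathbb R^n$. It presents a few features of the denoised data, $PW$, and a few linear dependencies among its samples, $(I-P)W$. Define
$$\eta_t(P)=\max_W\ \min_{\Pi\in\mathcal B_r}\|(P-\Pi)W\|.$$
Here the clustering is chosen after the test is revealed. Exchanging the maximum and the minimum gives $\Delta(P)$, so $\eta_t\le\Delta$.

There is also a test that does not mention clusterings. For a set $B$ of samples, let $1_B$ be its diagonal indicator matrix and put $M_B=P1_BP$. A *word* $A$ is a product of $|A|\ge1$ such matrices. Define
$$s_{2r}(A_1,\dots,A_{2r})=\sum_{\pi}\operatorname{sgn}(\pi)A_{\pi(1)}\cdots A_{\pi(2r)},\qquad 
\chi(P)=\sup_{\text{words}}\frac{\|s_{2r}(A_1,\dots,A_{2r})\|}{|A_1|\cdots|A_{2r}|}.$$
For $r=1$, this is simply $\max_{B,B'}\|M_BM_{B'}-M_{B'}M_B\|$.

## 4 LOCAL AGREEMENT EVERYWHERE, ONE CLUSTERING AT ONCE

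**Theorem 1.** *There is an absolute constant $c$ such that, with $t=C_r=(2r)^c$, every orthogonal projection $P$, of any size and rank, satisfies*
$$\eta_t(P)\ \le\ \Delta(P)\ \le\ C_r\,\eta_t(P).$$
*Given $P$ and $r$, a randomized algorithm finds with high probability a clustering $\Pi$ with $\|P-\Pi\|\le C_r\eta_t(P)$. It uses polynomially many arithmetic operations, eigendecompositions, and semidefinite programs.*

Intuitively, every obstruction to clustering is visible in $\mathrm{poly}(r)$ dimensions, even when it is spread thinly over many clusters. The proofs are in Section 6. Section 7 shows that the test dimension must exceed $r$.

**Corollary 1 (An intrinsic criterion).** *We have $\chi(P)\le4r(2r)!\,\Delta(P)$. Conversely, for every $r$ and $\epsilon>0$ there is $\delta>0$, depending on nothing else, such that $\chi(P)\le\delta$ implies $\Delta(P)\le\epsilon$.*

**Corollary 2 (ONMF and K-means).** *If $\mathcal B_r$ is replaced by the ONMF class or the K-means class in both $\Delta$ and $\eta_t$, then $\Delta\le C\eta_t$ for absolute constants $C$ and $t$.*

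**Corollary 3 (Mixtures).** *If $P$ is within $\delta$ of the convex hull of $\mathcal B_r$, then $\Delta(P)\le C_r^{3/2}\sqrt\delta$.*

Finally, consider the planted model $X=X_\star+Z$. The $i$th column of $X_\star$ is $U_kv_i$ for $i\in\Omega_k$, where $U_k\in\mathbb R^{m\times r}$. Assume $X_\star$ has rank $Kr$, with smallest nonzero singular value $\sigma$ and row-space projection $P_\star$.

To measure the connectivity of the true clusters, consider the subsets $S$ of a single $\Omega_k$ for which $1_SP_\star1_S$ has between $1$ and $r-1$ eigenvalues above $1/2$. Let $\phi$ be the least value of $\|1_{S^c}P_\star1_S\|$ among them. Put $\phi=1$ if there are none, as happens for $r=1$.

**Corollary 4 (Recovery).** *If $\xi:=2(C_r+1)\|Z\|/\sigma<\min(\phi,1/6)$, the output has distinct blocks $\hat\Omega_1,\dots,\hat\Omega_K$ with*
$$\sum_{i\in\Omega_k\setminus\hat\Omega_k}v_iv_i^{\mathsf T}\ \preceq\ 2\xi^2\sum_{i\in\Omega_k}v_iv_i^{\mathsf T}\qquad\text{for every }k.$$
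*In particular, recovery is exact if also $2\xi^2<\min_i(P_\star)_{ii}$.*

### PRACTICAL CONSIDERATIONS

The algorithm never runs a test and does not need to know $\eta_t$. Its final clusters come from single linkage on a computed basis of the row space, a variant of the agglomeration suggested by Anonymous. We treat eigendecompositions and semidefinite programs as exact. The exponent $c$ is large and has not been optimized. The proof of Corollary 1 gives no explicit value of $\delta$.

## 5 RELATED WORK

Existing guarantees mostly compare an output with a clustering that is already known to exist. Kumar & Kannan (2010) and Awasthi & Sheffet (2012) treat K-means under separation conditions that grow with $K$. Wang et al. (2016) treat SC under adversarial noise, and Charikar & Hu (2021) approximate ONMF in Frobenius norm. The closest result is due to Sinop (2016), who rounds a subspace to the K-means class with operator-norm error $O(\sqrt\Delta)$, independently of $K$. Theorem 1 has linear error, covers every $r$, and derives the existence of the clustering from local information.

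Higher-order Cheeger inequalities (Lee et al., 2014; Li, 2026) also prove that clusters exist, and Boedihardjo et al. (2026) give a spectral-gap test for mixtures. The Cheeger inequalities control conductance, which by itself does not control $\Delta$ (Section 7). The exchange of minimum and maximum in Theorem 1 resembles the distance formula of Arveson (1975), which concerns linear spaces of operators.

Several ideas in the proof have precedents. Alternating growth with error reduction follows Sinop (2016) and Kitaev (2024). Separating supports by duality goes back to Dor (1975), and the weights in Lemma 4 are in the spirit of Lewis (1978). Lemma 5 uses a fourth-moment rotation like that of Kaiser (1958). Lemma 6 is a matrix analogue of personalized PageRank (Andersen et al., 2006).

## 6 PROOF

We first show that individually accurate clusters can be combined without accumulating error. We then find clusters one at a time to obtain a coarse clustering, and finally refine it to accuracy proportional to $\eta$.

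### 6.1 CONVENTIONS

Write $Q=I-P$, and let $\eta>0$ be any upper bound on $\eta_t(P)$. The notation $a\lesssim b$ means $a\le(2r)^{O(1)}b$, with an absolute exponent independent of our accuracy parameters. *Small* means at most $(2r)^{-c'}$ for a sufficiently large absolute $c'$. We choose small parameters in the order $\epsilon$, $\kappa$, $\eta$. We may assume $\eta$ is small, since otherwise $\Pi=0$ suffices.

To *test* a list of vectors is to choose $\Pi\in\mathcal B_r$ with $\|(P-\Pi)x\|\le\eta\|x\|$ on their span. All our lists have length $(2r)^{O(1)}$, which determines $t$.

The letter $b$ indexes the blocks of this $\Pi$, and $\langle x,y\rangle_b$ and $\|x\|_b$ are computed on the coordinates in $b$. Both $\Pi$ and real diagonal matrices are self-adjoint for these forms, and $\sum_b|\langle x,y\rangle_b|\le\|x\|\|y\|$. We say $\alpha_b\approx\beta_b$ *with error $e$* if $\sum_b|\alpha_b-\beta_b|\le e$. The letter $D$ always denotes a diagonal matrix.

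If $x_1,\dots,x_N$ have disjoint supports and $p_1,\dots,p_N$ are linearly dependent on $b$, then
$$\min_k\|x_k\|_b^2\le\sum_k\|x_k-p_k\|_b^2. \tag{1}$$
Indeed, a unit dependence $\alpha$ gives $\sum_k\alpha_k^2\|x_k\|_b^2=\|\sum_k\alpha_k(x_k-p_k)\|_b^2$.

For a set $S$, define its *leak* $\partial S=\|P1_S-1_SP\|=\|1_{S^c}P1_S\|$. Let $E_S$ be the spectral projection of $1_SP1_S$ for eigenvalues above $1/2$, and let $\operatorname{rk}S$ be its rank. As $p$ ranges over all eigenvalues of $1_SP1_S$,
$$(\partial S)^2=\max_p p(1-p),\qquad \|P1_S-E_S\|^2=\max_p\min(p,1-p).$$
Projections at distance less than $1$ have equal rank. Together with the product rule for commutators, this gives:

- **(S1)** $\|P1_S-E_S\|\le2\partial S$. Both $\partial(S\cap T)$ and $\partial(S\setminus T)$ are at most $\partial S+\partial T$.
- **(S2)** If $\|P1_S-F\|\le e<1/5$ for an orthogonal projection $F$, then $\partial S\le2e$ and $\operatorname{rk}S=\operatorname{rank}F$.
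- **(S3)** The function $\operatorname{rk}$ is additive over a partition of $S$ if the leaks of $S$ and its parts sum to less than $1/2$.

### 6.2 COMBINING CLUSTERS

**Lemma 1 (Summation).** *Let $\{S_a\}$ be disjoint sets with $\partial S_a\le\kappa$, and put $\Pi_0=\sum_aE_{S_a}$. If $\|D\|\le1$, then $\|(P-\Pi_0)D\Pi_0\|\lesssim\kappa+\eta$.*

*Proof.* Put $G=P-\Pi_0$, so that $\|G1_{S_a}\|\le2\kappa$. Take a unit vector $x$ in the range of $\Pi_0$. Color the sets independently and uniformly with $N=r+3$ colors. Let $A_k$ be the union of color $k$, and put $x_k=1_{A_k}x$. By independence,
$$\mathbb E\sum_k\Big(\|Gx_k-Gx/N\|^2+\|GDx_k-GDx/N\|^2\Big)\le8\kappa^2.$$
Fix a coloring within this bound and test all $x_k$ and $Dx_k$.

Put $p_k=\Pi x_k-Gx/N$ and $\alpha_b^2=\sum_k\|x_k-p_k\|_b^2$. Since $x_k=Px_k-Gx_k$, we have $\sum_b\alpha_b^2\lesssim(\kappa+\eta)^2$. Any $r+2$ of the $p_k$ are dependent on $b$. Applying (1) twice gives two colors with $\|x_k\|_b\le\alpha_b$, and hence with $\|\Pi Dx_k\|_b\le\alpha_b$.

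Outside $A_k$, the vector $\Pi_0Dx_k$ vanishes, so there
$$GDx/N=\Pi Dx_k+f_k,\qquad f_k=(P-\Pi)Dx_k+GDx/N-GDx_k.$$
Every coordinate of $b$ lies outside $A_k$ for one of the two colors. Thus
$$\|GDx\|_b^2/N^2\le4\alpha_b^2+2\sum_k\|f_k\|_b^2.$$
Summing over $b$ proves the lemma. ∎

Taking $D=I$ bounds $\|Q\Pi_0\|$, which equals $\|P-\Pi_0\|$ when the two ranks agree.

For a random vector $v$, write $[\![v]\!]=(\mathbb E\|v\|^2)^{1/2}$. Products of vectors are entrywise.

**Lemma 2 (Decoupling).** *Let $x,y$ be independent centered Gaussian vectors with $[\![x]\!],[\![y]\!]\le1$ and coordinate standard deviations $s_i,s_i'$. Fix $\mu\in[0,1]^n$ and a set $A$. Let $D=\operatorname{diag}(\mu\operatorname{sign}(x'y'))$, where $(x',y')$ is an independent copy of $(x,y)$. Put $\zeta=\eta+[\![Qx]\!]+[\![Qy]\!]$ and $\nu=[\![\mu x]\!]+[\![\mu y]\!]$. Then*
$$\sum_i\mu_is_is_i'\ \lesssim\ [\![P1_{A^c}PDx]\!]+\nu[\![P1_Ay]\!]+\nu\zeta+\zeta^2.$$

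*Proof.* Take $N=r^2+1$ independent copies $(x_k,y_k)$, and put $D_k=\operatorname{diag}(\mu\operatorname{sign}(x_ky_k))$. Test
$$x_k,\quad y_k,\quad 1_Ay_k,\quad D_lx_k,\quad 1_{A^c}PD_lx_k\qquad(k,l\le N).$$
Let $e_k=\eta\|x_k\|+\eta\|y_k\|+\|Qx_k\|+\|Qy_k\|$. This bounds both $\|x_k-\Pi x_k\|$ and $\|y_k-\Pi y_k\|$.

Put $H^b_{kl}=\langle D_l\Pi x_k,\Pi y_k\rangle_b$ and $z_{kl}=\Pi D_lx_k$. With error at most $e_k(\|\mu x_k\|+\|\mu y_k\|)+e_k^2$ in each case,
$$H^b_{kk}\approx\sum_{i\in b}\mu_i|x_k(i)y_k(i)|,\qquad H^b_{kl}\approx\langle z_{kl},y_k\rangle_b.$$

On $b$, the products $(\Pi x_k)(\Pi y_k)$ lie in a space of dimension at most $r^2$, so they are dependent. If $l$ indexes a coefficient of largest modulus in a dependence, then $|H^b_{ll}|\le\sum_{k\ne l}|H^b_{kl}|$. Up to the errors above, it follows that
$$\sum_i\mu_i\min_k|x_k(i)y_k(i)|\le\sum_{k\ne l}\sum_b|\langle z_{kl},y_k\rangle_b|. \tag{2}$$

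For $z=z_{kl}$, we have
$$\langle z,y_k\rangle_b=\langle z,\Pi1_Ay_k\rangle_b+\langle\Pi1_{A^c}z,y_k\rangle_b+\langle1_{A^c}z,y_k-\Pi y_k\rangle_b.$$
The tests therefore bound the inner sum in (2) by
$$\|\mu x_k\|\big(\|P1_Ay_k\|+3\eta\|y_k\|+e_k\big)+\|P1_{A^c}PD_lx_k\|\,\|y_k\|.$$

The resulting inequality no longer involves $\Pi$. Take expectations and apply Cauchy–Schwarz. For $k\ne l$, the pair $(D_l,x_k)$ has the law of $(D,x)$. On the left, independent standard normals satisfy $\mathbb E\min_k|g_kh_k|\ge(\mathbb E\min_k|g_k|)^2=\Omega(N^{-2})$. ∎

**Lemma 3 (Repair).** *Let $\{T_a\}$ be sets with $\partial T_a\le\kappa$, where $\kappa$ is small. Suppose there are disjoint $S_a\subseteq T_a$ for which $\max_a\|P1_{T_a\setminus S_a}\|$ is small. Then there are disjoint $S_a\subseteq T_a$ with*
$$\|P1_{T_a\setminus S_a}\|\lesssim\kappa+\eta,\qquad \partial S_a\lesssim\kappa+\eta,\qquad \operatorname{rk}S_a=\operatorname{rk}T_a.$$

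The conclusion does not depend on the accuracy of the initial sets.

*Proof.* Write $E_a=E_{T_a}$. Minimize $\tau=\max_a\|E_a(I-Z_a)E_a\|$ over diagonal $Z_a\succeq0$ with $\sum_aZ_a\preceq I$. The initial sets show that $\sqrt\tau$ is small. Replace them by
$$S_a=\{i\in T_a:(Z_a)_{ii}>1/2\}.$$
These sets are disjoint, and $\|E_a1_{S_a^c}E_a\|\le2\tau$. By (S1) and (S2), it suffices to prove $\sqrt\tau\lesssim\kappa+\eta$.

Assume $\tau>0$. The minimax theorem gives $\Sigma_a\succeq0$, supported on the range of $E_a$ and with total trace $1$, such that
$$\tau=\sum_i\big(v_i-\max_av_{ia}\big),\qquad v_{ia}=(\Sigma_a)_{ii},\quad v_i=\sum_av_{ia}.$$
For a set $J$ of indices, put $s_i^2=\sum_{a\in J}v_{ia}$ and $s_i'^2=v_i-s_i^2$. We read $0/0$ as $0$. A uniformly random $J$ satisfies
$$\mathbb E\frac{s_i^2s_i'^2}{v_i}=\frac{v_i^2-\sum_av_{ia}^2}{4v_i}\ge\frac{v_i-\max_av_{ia}}4.$$
Fix $J$ with $q:=\sum_is_i^2s_i'^2/v_i\ge\tau/4$.

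Take independent $x_a\sim N(0,\Sigma_a)$, and apply Lemma 2 with
$$x=\sum_{a\in J}x_a,\qquad y=\sum_{a\notin J}x_a,\qquad \mu_i=\frac{s_is_i'}{v_i},\qquad A=\bigcup_{a\in J}S_a.$$
Its left side is $q$, and $\nu\le2\sqrt q$.

By (S1), $\|QE_a\|\le2\kappa$. For $a\notin J$, the set $A$ misses $S_a$, so $\|P1_AE_a\|\le2\tau+2\kappa$. For $a\in J$, the same bound holds for $\|P1_{A^c}E_a\|$. Since $Dx_a$ is supported on $T_a$, it follows that
$$\|P1_{A^c}PDx_a\|\le(2\tau+4\kappa)\|\mu x_a\|\qquad(a\in J).$$
The $x_a$ are centered, and independent of each other and of $D$. Hence cross terms vanish in every mean square, and Lemma 2 yields
$$q\lesssim\sqrt q\,(\tau+\kappa+\eta)+(\kappa+\eta)^2.$$
Thus $\sqrt\tau\le2\sqrt q\lesssim\tau+\kappa+\eta$. The term $\tau$ can be absorbed because $\sqrt\tau$ is small. ∎

### 6.3 FINDING ONE CLUSTER

**Lemma 4 (From subspaces to sets).** *Let $F\preceq P$ be an orthogonal projection with*
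$$\|(P-F)DF\|\le\theta\|DP\|+\theta^2\|D\|\qquad\text{for all }D.$$
*Then some set $T$ satisfies $\|P1_T-F\|\le6\theta$.*

*Proof.* Put $G=P-F$. Minimize $\tau=\max(\|F(I-Z)F\|,\|GZG\|)$ over diagonal $0\preceq Z\preceq I$, and let $T=\{i:Z_{ii}>1/2\}$. Then $1_TP-F=1_TG-1_{T^c}F$ has norm at most $\sqrt{2\tau}$.

By the minimax theorem, $\tau=\sum_im_i$ with $m_i=\min(A_{ii},B_{ii})$. Here $A,B\succeq0$ have trace at most $1$ and are supported on the ranges of $F,G$. Among pairs $A',B'$ satisfying these same constraints, maximize
$$\sum_{i:m_i>0}m_i\log(m_i+A'_{ii}+B'_{ii}).$$
Put $\mu_i^2=m_i/(m_i+A'_{ii}+B'_{ii})$, with $\mu_i=0$ when $m_i=0$.

First-order optimality gives $\|\mu v\|^2\le\sum_i\mu_i^2A'_{ii}$ for every unit $v$ in the range of $F$, and likewise for $G$ and $B'$. Adding these bounds gives $\|\operatorname{diag}(\mu)P\|^2\le\tau$.

Take independent $x\sim N(0,A+A')$ and $y\sim N(0,B+B')$. The product of their variances at $i$ is at least $m_i(m_i+A'_{ii}+B'_{ii})$. With $D=\operatorname{diag}(\mu\operatorname{sign}(xy))$, we obtain
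$$\frac2\pi\tau\le\mathbb E\langle Dx,y\rangle\le2(\theta\sqrt\tau+\theta^2).$$
Hence $\sqrt\tau\le4\theta$. ∎

**Lemma 5 (Isolating eigenvalues).** *Let $F$ be an orthogonal projection of rank $s\ge1$ with diagonal $\ell$. Discard the coordinates where $\ell_i=0$.*

*(a) There is $0\preceq D\preceq I$ such that $FDF$ has $s$ nonzero eigenvalues, each at least $1/s$, pairwise at least $1/(4s^2)$ apart.*

*(b) If a unit vector in the range of $F$ has $\sum_ix_i^4/\ell_i\ge\alpha$, there is $0\preceq D\preceq I$ such that the top eigenvalue of $FDF$ is at least $\alpha$ and exceeds all others by at least $\alpha/16$.*

*Proof.* Use weights $\omega_j=(s+1-j)/s$ for (a), and $\omega=(1,0,\dots,0)$ for (b). For an orthonormal basis $x=(x_1,\dots,x_s)$ of the range, put
$$d_x=\sum_j\omega_jx_j^2/\ell,\qquad \Phi(x)=\sum_i\ell_id_x(i)^2.$$
The entries of $d_x$ lie in $[\omega_s,1]$. In case (b), start with $\Phi(x)\ge\alpha$.

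Let $D=\operatorname{diag}(d_x)$, and let $y$ be an eigenbasis of $FDF$ on the range, with eigenvalues $\lambda_1\ge\dots\ge\lambda_s$. Ky Fan's principle gives $\sum_j\omega_j\lambda_j\ge\Phi(x)$. For every orthonormal basis $y'$,
$$\Phi(y')=2\sum_j\omega_j\langle y_j',Dy_j'\rangle-\Phi(x)+\sum_i\ell_i\big(d_{y'}(i)-d_x(i)\big)^2.$$
In particular, $\Phi(y)\ge\Phi(x)$.

Rotate $y_j,y_{j+1}$ by $0,\pi/4,\pi/2,3\pi/4$ and average, bounding the last sum below by its variance term. With $h=\omega_j-\omega_{j+1}$, one rotation satisfies
$$\Phi(y')-\Phi(x)\ge\frac{h^2}{8}\sum_i\frac{(y_j(i)^2+y_{j+1}(i)^2)^2}{\ell_i}-h(\lambda_j-\lambda_{j+1}).$$
The sum is at least $4/s$ by Cauchy–Schwarz. In case (b), with $j=1$, it is also at least $\Phi(y)\ge\alpha$.

A failure of the claimed gap therefore lets us increase $\Phi$ by $1/(4s^3)$ in case (a), or by $\alpha/16$ in case (b). Since $\Phi\le s$, this process terminates. ∎

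Call a unit vector $w$ in the range of $P$ an *anchor* if it is an eigenvector of some $M=PDP$, with $\|D\|\le1$, whose eigenvalue $\lambda$ is simple and separated from the rest of the spectrum by $\gamma\gtrsim1$.

Given an anchor $w$ and a vector $y$, four test vectors ensure that
$$\langle y,w\rangle_b\approx\langle y,w\rangle\|w\|_b^2\quad\text{with error }\lesssim\eta\|y\|. \tag{3}$$
To see this, write $y=\langle y,w\rangle w+(M-\lambda)z$ with $\|z\|\le\|y\|/\gamma$, and put $\tilde M=\Pi D\Pi$. Testing $v$ and $DPv$ gives $\|(M-\tilde M)v\|\le2\eta\|v\|$. Do this for $v=w$ and $v=z$. The difference of the two sides of (3) is
$$\langle(M-\tilde M)z,w\rangle_b-\langle z,(M-\tilde M)w\rangle_b,$$
so the error is at most $4\eta\|y\|/\gamma$.

**Lemma 6 (Growth).** *Fix a small $\kappa=(2r)^{-O(1)}$. If $t=(2r)^{O(1)}$ is large enough and $\eta$ is small enough, then every anchor $w$ has a set $R$ with*
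$$\partial R\le\kappa,\qquad1\le\operatorname{rk}R\le r,\qquad\|1_Rw\|^2\ge\frac1{4r}.$$

*Proof.* For a set $B$, consider the unitary matrix $U_B=(I+\mathrm iM_B)(I-\mathrm iM_B)^{-1}$. On real symmetric matrices, define
$$\mathcal L_B\rho=\rho-\tfrac12(U_B\rho U_B^*+U_B^*\rho U_B).$$
In an eigenbasis of $M_B$, this multiplies entry $(j,k)$ by $1-\cos(2\arctan\lambda_j-2\arctan\lambda_k)$. Since $\lambda_j\in[0,1]$,
$$0\preceq\mathcal L_B\preceq I,\qquad\langle\rho,\mathcal L_B\rho\rangle\ge\tfrac13\|[\rho,M_B]\|_F^2.$$

Put $\delta=(\kappa/(40r))^2$. Maintain a list $B_1,\dots,B_m$, initially empty, and the matrix
$$\rho=\Big(I+\sum_j\mathcal L_{B_j}\Big)^{-1}(ww^{\mathsf T}).$$
Find a set $B$ maximizing $\|[\rho,M_B]\|_F$ within a factor $2$. If its value is at least $\delta$, append it and repeat.

Because $(1+u)^{-1}\le1-u/2$ on $[0,1]$, each addition decreases $w^{\mathsf T}\rho w$ by at least $\frac12\langle\rho,\mathcal L_B\rho\rangle\ge\delta^2/6$. We therefore stop with $m\le6/\delta^2$ and
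$$\|[\rho,M_B]\|_F\le2\delta\qquad\text{for every }B. \tag{4}$$

We next show that $\rho$ has a spectral gap near its top. Iterating
$$(m+1)\rho=ww^{\mathsf T}+\tfrac12\sum_j(U_{B_j}\rho U_{B_j}^*+U_{B_j}^*\rho U_{B_j})$$
expresses $\rho$ as $\mathbb E\,vv^*$. Here $v=Vw$, and $V$ is a random product of the matrices $U_{B_j}^{\pm1}$ with mean length $m$. In particular, $\rho\succeq0$ has trace $1$ and is supported on the range of $P$.

Take $N=300r^2$ samples $v_k=V_kw$ and put $\hat\rho=N^{-1}\sum_kv_kv_k^*$. Since $\mathbb E\|\hat\rho-\rho\|_F^2\le1/N$, Markov's inequality gives a sample with $\|\hat\rho-\rho\|\le1/(10r)$ and total length at most $3Nm$.

Let tildes denote replacement of $P$ by $\Pi$. For a vector $v$, test the real and imaginary parts of $z=(I-\mathrm iM_B)^{-1}v$ and $1_BPz$. The resolvent identity then gives $\|(U_B-\tilde U_B)v\|\le4\eta\|v\|$. Inverses are handled in the same way. Include these tests at every step of each product $V_k^*V_lw$, along with the tests in (3) for its real and imaginary parts.

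The matrices $\tilde V_k$ are block diagonal, unitary, and commute with $\Pi$. Thus the matrix
$$\Gamma^b_{kl}=\langle\tilde V_k\Pi w,\tilde V_l\Pi w\rangle_b$$
has rank at most $r$. Let $\Gamma$ be the Gram matrix of the $v_k$. Telescoping and (3) give
$$\Gamma^b_{kl}\approx\langle w,V_k^*V_lw\rangle_b\approx\|w\|_b^2\,\Gamma_{kl}.$$
The error summed over $k,l$ is $\lesssim(m+1)\eta$, which we make at most $1/(10r)$.

Since $\sum_b\|w\|_b^2=1$, some block shows that $\Gamma$ is within $1/(10r)$ in trace norm of a matrix of rank at most $r$. The nonzero eigenvalues of $\hat\rho$ are those of $\Gamma/N$. Consequently,
$$\lambda_1(\rho)\ge0.8/r,\qquad\lambda_{r+1}(\rho)\le0.2/r.$$

Choose $j\le r$ with $\lambda_j(\rho)-\lambda_{j+1}(\rho)\ge1/(2r^2)$, and let $E\preceq P$ project onto the top $j$ eigenvectors. By (4), $\|(P-E)1_BE\|\le4r^2\delta$ for every $B$. Convexity gives $\|(P-E)DE\|\le8r^2\delta\|D\|$. Lemma 4 now provides $R$ with $\|P1_R-E\|\le\kappa/2$.

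Finally, Ky Fan's principle gives $\langle E,\mathcal L_B\rho\rangle\ge0$ for every $B$. The definition of $\rho$ then implies $\|Ew\|^2\ge\operatorname{tr}(E\rho)\ge0.8/r$. Together with (S2), this proves all three claims. ∎

### 6.4 A COARSE CLUSTERING

We show that some clustering is within $\lesssim\kappa$ of $P$, assuming $\eta\le\kappa$ is small enough for Lemma 6.

Maintain a family $\{T_a\}$, initially empty, with
$$1\le\operatorname{rk}T_a\le r,\qquad\partial T_a\le(r+1-\operatorname{rk}T_a)\kappa, \tag{5}$$
together with disjoint $S_a\subseteq T_a$ supplied by Lemma 3. Put $\Pi_0=\sum_aE_{S_a}$. Lemma 1 gives $\|Q\Pi_0\|\lesssim\kappa$, so $\operatorname{rank}\Pi_0\le\operatorname{rank}P$. If equality holds, we are done. Otherwise, we increase the total rank as follows.

**Finding an anchor.** Let $P_0$ project onto the range of $P\Pi_0$, and put $P'=P-P_0\ne0$. Then $\|P_0-\Pi_0\|=\|Q\Pi_0\|$ and $P'\Pi_0=0$. Lemma 1 and (S1) give
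$$\|P_0DP'\|\lesssim\kappa\|D\|,\qquad\|1_{S_a}P'\|\lesssim\kappa. \tag{6}$$

Let $d$ and $\ell$ be the rank and diagonal of $P'$. Apply Lemma 2 with $x,y\sim N(0,P'/d)$, $\mu=1$, and $A=\emptyset$. It gives $1\lesssim[\![PDx]\!]+\eta$, so $[\![P'Dx]\!]\gtrsim1$ by (6). The Gaussian sign formula yields
$$[\![P'Dx]\!]^2=\frac1d\sum_{i,j}P_{ij}'^2\Big(\frac2\pi\arcsin\frac{P'_{ij}}{\sqrt{\ell_i\ell_j}}\Big)^2\le\sum_j\frac{\ell_j}d\sum_i\frac{(P'_{ij}/\sqrt{\ell_j})^4}{\ell_i}.$$
Hence a normalized column of $P'$ satisfies the hypothesis of Lemma 5(b) with $\alpha\gtrsim1$. Let $D$ be the resulting diagonal matrix.

By (6) and Lemma 4, some $T'$ has $\|P1_{T'}-P'\|\lesssim\sqrt\kappa$. Thus $P1_{T'}D1_{T'}P$ is within $\lesssim\sqrt\kappa$ of $P'DP'$. Its top eigenvector $w$ is therefore an anchor, and $\|w-P'w\|\lesssim\sqrt\kappa$. In particular,
$$\|1_{S_a}w\|\lesssim\sqrt\kappa\qquad\text{for every }a. \tag{7}$$

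**Adding its cluster.** Let $R$ be the set from Lemma 6. We claim that
$$\sum_a\operatorname{rk}(T_a\cap R)<\operatorname{rk}R. \tag{8}$$
Otherwise, a set $J$ of at most $r$ indices already contributes at least $\operatorname{rk}R$. Partition $R$ into the sets $S_a\cap R$ for $a\in J$ and a remainder $R_0$. All these sets have leak $\lesssim\kappa$, and (S2) gives $\operatorname{rk}(S_a\cap R)=\operatorname{rk}(T_a\cap R)$.

By (S3), $\operatorname{rk}R_0=0$, so $\|P1_{R_0}\|\lesssim\kappa$. With (7), this gives $\|1_Rw\|\lesssim\sqrt\kappa$, contradicting Lemma 6. This proves (8).

Whenever $\operatorname{rk}(T_a\cap R)>0$, replace $T_a$ by $T_a\setminus R$, discarding it if its rank becomes zero. Then add $R$ to the family. Each replacement lowers the rank and adds at most $\kappa$ to the leak, so (5) persists. By (S3) and (8), the total rank increases.

The disjoint sets $S_a\setminus R$ and $R$ satisfy the hypothesis of Lemma 3 with accuracy $\lesssim\kappa$. For an unchanged $T_a$, this holds because $\operatorname{rk}(T_a\cap R)=0$ implies $\|P1_{T_a\cap R}\|\lesssim\kappa$. Lemma 3 restores the same bound as before, so errors do not accumulate. The construction ends after at most $\operatorname{rank}P$ rounds.

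### 6.5 LINEAR ACCURACY

Choose $\kappa$ so that the coarse clustering satisfies $\|P-\Pi_0\|\le\epsilon$. Call its blocks $S_a$, including a zero block for any remaining samples.

Apply Lemma 5(a) to each nonzero block, obtaining $D_a$ supported on $S_a$. The eigenvectors with nonzero eigenvalues form an orthonormal basis $\{x_j\}$ of the range of $\Pi_0$, with $x_j$ supported on a block $S_{a(j)}$. Since $\|PD_aP-\Pi_0D_a\Pi_0\|\le2\epsilon$, perturbation of simple eigenvectors gives anchors $w_j$ with $\|w_j-x_j\|\lesssim\epsilon$.

Define
$$h_{jk}=\max\{\langle Dw_j,w_k\rangle:\|DP\|\le1\}.$$
Link $j$ and $k$ when $h_{jk}>\theta$, where $\theta=L\eta$ and $L=(2r)^{O(1)}$ is sufficiently large.

**Each component has at most $r$ vertices.** Otherwise, take a tree on $r+1$ vertices, one of them numbered $1$. Along each edge, apply (3) to $Dw_k$ with anchor $w_j$, and to $Dw_j$ with anchor $w_k$. The left sides coincide, so
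$$\sum_b\big|\|w_j\|_b^2-\|w_k\|_b^2\big|\lesssim\eta/\theta.$$
Include in the same test the vectors needed for (3) for all pairs of these anchors. Then
$$\langle\Pi w_j,\Pi w_k\rangle_b\approx\|w_1\|_b^2\langle w_j,w_k\rangle\quad\text{with error }\lesssim\eta/\theta.$$
The matrix on the left is singular. The matrix on the right has least eigenvalue at least $\|w_1\|_b^2/2$. Summing over $b$ gives $1\lesssim1/L$, a contradiction.

**Each component is nearly invariant.** Fix a component $C$, and let $F=F_C$ project onto the span of its anchors. They are nearly orthonormal, and $F$ is within $\lesssim\epsilon$ of $\sum_{j\in C}x_jx_j^{\mathsf T}$. Taking $D=\pm I$ in the definition of $h_{jk}$ gives
$$\|Fw_k\|\lesssim\theta\qquad(k\notin C). \tag{9}$$
We claim that
$$\|(P-F)DF\|\lesssim\theta\|DP\|. \tag{10}$$

Let $\|DP\|\le1$, let $w$ be an anchor in $C$, and put $z=(P-F)Dw$ and $\Theta=\|z\|$. By (9) and the absence of links leaving $C$, we have $|\langle z,w_k\rangle|\lesssim\theta$ for every $k$. Since $\|z-\Pi_0z\|\le\epsilon\Theta$, it follows that
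$$\|1_{S_a}z\|\lesssim\theta+\epsilon\Theta\qquad\text{for every }a.$$

Unless $\Theta\lesssim\theta$ already holds, each $S_a$ carries at most $\Theta^2/(2r+2)$ of the squared norm of $z$. Greedy grouping then gives disjoint unions $A_0,\dots,A_r$ of these blocks, each carrying at least that much. Put
$$u_k=1_{A_k}z/\Theta,\qquad y_k=(P-F)u_k.$$
The commutator of $1_{A_k}$ with $P-F$ has norm $\lesssim\epsilon$. Therefore
$$\|y_k-u_k\|\lesssim\epsilon,\qquad\langle z,y_k\rangle\ge\frac{\Theta}{2r+2}.$$

Test $Dw$ and all $y_k$. Include the tests in (3) for $Dy_k$ with anchor $w$, and for $y_k$ with every anchor in $C$. Each $y_k$ is orthogonal to those anchors, so $\langle FDw,y_k\rangle_b\approx0$. With error $\lesssim\eta$, we obtain
$$\langle z,y_k\rangle_b\approx\langle PDw,y_k\rangle_b\approx\langle w,Dy_k\rangle_b\approx\|w\|_b^2\langle z,y_k\rangle.$$

On the other hand, (1) applied to $u_k$ and $\Pi y_k$ gives $\sum_b\min_k\|y_k\|_b^2\lesssim(\epsilon+\eta)^2$. Choosing a minimizing $k$ in each block yields
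$$\Theta\lesssim\sum_b\|z\|_b\min_k\|y_k\|_b+\eta\lesssim(\epsilon+\eta)\Theta+\eta.$$
Thus $\Theta\lesssim\eta$ in this case, which proves (10).

**Assembly.** By (10) and Lemma 4, each component has a set $T_C$ with $\|P1_{T_C}-F_C\|\lesssim\theta$. By (S2), its leak is $\lesssim\theta$ and its rank is $|C|$.

For $i\in S_a$, consider the at most $r$ components containing an index $j$ with $a(j)=a$. If $i$ belongs to exactly one of their sets $T_C$, assign it to that component. This defines disjoint sets $S'_C\subseteq T_C$.

For $j\in C$, the anchor $w_j$ has norm $\lesssim\epsilon$ outside $S_{a(j)}$ and norm $\lesssim\theta$ outside $T_C$. By (9), it also has norm $\lesssim\theta$ inside each other $T_{C'}$. Hence its norm outside $S'_C$ is $\lesssim\epsilon+\theta$, and so
$$\|P1_{T_C\setminus S'_C}\|\lesssim\epsilon+\theta.$$

Lemma 3 now gives disjoint sets with leaks $\lesssim\theta$ and ranks $|C|\le r$. These ranks sum to $\operatorname{rank}P$. Lemma 1 produces a clustering within $\lesssim\theta=L\eta$ of $P$. This proves the inequality in Theorem 1.

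**Computation.** Lemmas 3 and 4 and the weights $h_{jk}$ use semidefinite programs. Lemmas 5 and 6 stop after polynomially many steps.

In Lemma 6, we have $[\rho,P]=0$, so $\|[\rho,M_B]\|_F^2$ is a positive semidefinite quadratic form in the sign vector of $B$. Random hyperplane rounding of the semidefinite relaxation attains at least $2/\pi$ of its maximum in expectation (Nesterov, 1998). Repetition supplies the required factor with high probability.

The final construction depends on $\theta$ only through the graph, so we try all $O(n^2)$ threshold graphs. We abandon any run that exceeds the proved step bounds or fails a step, and return the best valid clustering, including $\Pi=0$ as a candidate. This procedure does not use $\eta$, so letting $\eta$ decrease to $\eta_t(P)$ also covers $\eta_t(P)=0$. ∎

### 6.6 THE COROLLARIES

*Proof of Corollary 1.* The polynomial $s_{2r}$ vanishes on all $k\times k$ matrices exactly when $k\le r$ (Amitsur & Levitzki, 1950). It therefore vanishes on words formed from a clustering. Replacing $P$ by a nearest clustering, one factor at a time, proves the first inequality.

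For the converse, suppose $\chi(P_\nu)\to0$ while $\Delta(P_\nu)\ge\epsilon$. Theorem 1 gives tests $W_\nu$ on which every clustering errs by at least $\epsilon/C_r$. Pad them with zeros to $t$ columns and put $F_\nu=P_\nu W_\nu$.

Take limits along a free ultrafilter. In the Hilbert ultraproduct of the complexified ranges of $P_\nu$, the columns of $F_\nu$ define vectors $f_1,\dots,f_t$. Let $\mathcal A$ be the von Neumann algebra generated by all sequences $P_\nu1_{B_\nu}P_\nu$. Let $\mathcal Z$ be a maximal abelian self-adjoint subalgebra of its commutant $\mathcal A'$.

Since $\mathcal A'\cap\mathcal Z'=\mathcal Z$, the algebra generated by $\mathcal A$ and $\mathcal Z$ is $\mathcal Z'$. The identity $s_{2r}=0$ holds on words. Multilinearity and separate weak continuity extend it to $\mathcal Z'$.

Identify $\mathcal Z$ with an $L^\infty$ space, and write $\langle zf_j,f_k\rangle=\int zG_{jk}$ for an integrable positive semidefinite matrix function $G$. Its rank is at most $r$ almost everywhere. Otherwise, measurable Gram–Schmidt on a suitable set $E$ of finite positive measure gives $g_0,\dots,g_r$ with
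$$\langle zg_j,g_k\rangle=\delta_{jk}\int_Ez.$$
The maps $zg_j\mapsto zg_k$ would then be $(r+1)\times(r+1)$ matrix units in $\mathcal Z'$, contradicting the identity.

Fix $\tau>0$. Partition the measure space into finitely many pieces on each of which $G/\operatorname{tr}G$, where defined, is within $\tau$ in trace norm of a fixed matrix of rank at most $r$. Let $z_\alpha$ be their indicators. Over all $\alpha$, the eigenvalues beyond the $r$th of the Gram matrices of $(z_\alpha f_j)_j$ sum to at most $\tau t$.

For $\alpha\ne\beta$, we have $\langle Az_\alpha f_j,z_\beta f_k\rangle=0$ for every $A\in\mathcal A$. This includes the compressions of all bounded diagonal sequences. Choosing diagonal phases shows that the entrywise product of representatives of these two vectors tends to zero in $\ell_1$.

Assign each sample to an $\alpha$ maximizing $\sum_j|(z_\alpha f_j)_\nu(i)|^2$, and call the resulting sets $B_{\alpha,\nu}$. The columns of $1_{B_{\alpha,\nu}}F_\nu$ then differ from the representatives of $z_\alpha f_j$ by vectors tending to zero.

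On $B_{\alpha,\nu}$, let $\Pi_\nu$ project onto those of the top $r$ left singular vectors of $1_{B_{\alpha,\nu}}F_\nu$ whose singular values have nonzero limits. Then $\Pi_\nu\in\mathcal B_r$, and
$$\lim\|(I-P_\nu)\Pi_\nu\|=0,\qquad\lim\|(I-\Pi_\nu)F_\nu\|_F^2\le\tau t.$$
Hence $\lim\|(P_\nu-\Pi_\nu)W_\nu\|\le\sqrt{\tau t}$, a contradiction for small $\tau$. ∎

*Proof of Corollary 2.* Theorem 1 gives $\Pi=\sum_au_au_a^{\mathsf T}$ within $O(\eta)$ of $P$, where the unit vectors $u_a$ have disjoint supports.

Let $g$ be an entrywise $1$-Lipschitz map, with $g(0)=0$, that preserves the range of every projection in the class. For $u=u_a$, test $u$ and $g(u)$. Since $u$ is within $O(\eta)$ of the range of the testing projection, so is $g(u)$. It is therefore within $O(\eta)$ of the range of $\Pi$, and its support gives
$$\|g(u)-\langle g(u),u\rangle u\|=O(\eta).$$
Taking $g(u)=|u|$ lets us replace every $u_a$ by $|u_a|$. The change is block diagonal, so its norm is $O(\eta)$.

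For K-means, next take $g(u)=\min(u,\tau)$, with $\tau>0$ chosen so that $\langle g(u),u\rangle=1/2$. If $v$ is the indicator vector of $\{i:u_i>\tau\}$, then $\|u-2\tau v\|=2\|g(u)-u/2\|=O(\eta)$. Replace $u$ by $v/\|v\|$. ∎

*Proof of Corollary 3.* If $\bar\Pi=\mathbb E\Pi$ is within $\delta$ of $P$, then
$$\mathbb E(P-\Pi)^2=P(P-\bar\Pi)P-Q(P-\bar\Pi)Q\preceq\delta I.$$
Thus $\mathbb E\|(P-\Pi)W\|_F^2\le t\delta$ for every test, and $\eta_t\le\sqrt{t\delta}$. ∎

*Proof of Corollary 4.* Let $P$ project onto the $Kr$ leading right singular vectors of $X$. Then
$$\sigma\|P-P_\star\|\le\|X_\star Q\|\le2\|Z\|,$$
so the output satisfies $\|\Pi-P_\star\|\le\xi$.

Compute leaks and ranks relative to $P_\star$. For every union $B$ of output blocks, $\partial(B\cap\Omega_k)\le\xi<\phi$. Hence $\operatorname{rk}(B\cap\Omega_k)\in\{0,r\}$. By (S3), this function of $B$ is additive, so exactly one output block $\hat\Omega_k$ has value $r$. No output block serves two clusters, because its rank is at most $r$ by (S2).

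The $r$ eigenvalues $p>1/2$ associated with $\hat\Omega_k\cap\Omega_k$ satisfy $p(1-p)\le\xi^2$. Thus $1-p\le2\xi^2$, which is the stated matrix inequality. A misplaced sample must therefore have $(P_\star)_{ii}\le2\xi^2$. ∎

## 7 EXAMPLES

**Tests of dimension at most $r$ detect nothing.** If $t\le r$, the projection onto the range of $PW$ is a one-block clustering that agrees with $P$ on $W$. Thus $\eta_t(P)=0$ for every $P$.

**Individually good clusters are not enough.** Let $P$ project onto the vectors with coordinate sum zero. Its off-diagonal entries are $-1/n$. Every singleton has leak at most $n^{-1/2}$, and conductance $1/n$ in the graph with weights $P_{ij}^2$, including loops. However, the kernel of a clustering of rank $n-1$ is supported on at most $r+1$ samples. Hence $\Delta(P)\ge\sqrt{1-(r+1)/n}$ for $n>r$. Theorem 1 shows that a test of dimension $\mathrm{poly}(r)$ detects this failure.

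**The square root in Corollary 3 is necessary.** Let $r=1$, and let $P$ project onto the span of $e_1+\theta e_3$ and $e_2+\theta e_3$. Its $(1,3)$ and $(2,3)$ entries are $\theta+O(\theta^2)$. A nearby clustering has rank two, so one of these entries must vanish in it. Thus $\Delta(P)=\Omega(\theta)$. Yet $P$ is within $O(\theta^2)$ of the average of the projections onto $\operatorname{span}(e_1+2\theta e_3,e_2)$ and $\operatorname{span}(e_1,e_2+2\theta e_3)$, both of which are clusterings.

## REFERENCES

S. A. Amitsur and J. Levitzki. Minimal identities for algebras. *Proceedings of the AMS*, 1:449–463, 1950.

R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

Anonymous. Universal clustering bounds. Manuscript under double-blind review.

W. Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis*, 20:208–233, 1975.

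P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. arXiv:1206.3204, 2012.

M. T. Boedihardjo, J. Kileel, and V. Tombs. Testing the mixture model hypothesis via spectral gap. arXiv:2603.03245, 2026.

M. Charikar and L. Hu. Approximation algorithms for orthogonal non-negative matrix factorization. arXiv:2103.01398, 2021.

J. P. Costeira and T. Kanade. A multibody factorization method for independently moving objects. *International Journal of Computer Vision*, 29:159–179, 1998.

L. E. Dor. On projections in $L_1$. *Annals of Mathematics*, 102:463–474, 1975.

H. F. Kaiser. The varimax criterion for analytic rotation in factor analysis. *Psychometrika*, 23:187–200, 1958.

A. Kitaev. Almost-idempotent quantum channels and approximate C*-algebras. arXiv:2405.02434, 2024.

A. Kumar and R. Kannan. Clustering with spectral norm and the k-means algorithm. arXiv:1004.1823, 2010.

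J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

A. K. Sinop. How to round subspaces: A new spectral clustering algorithm. In *SODA*, 2016. arXiv:1503.00827.

Y. Wang, Y.-X. Wang, and A. Singh. Graph connectivity in noisy sparse subspace clustering. In *AISTATS*, 2016. arXiv:1504.01046.
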